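\documentclass[twocolumn,aps,pra,showkeys]{revtex4-2}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\av}[1]{\langle #1 \rangle}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{\Large A sharp threshold in the information-theoretic twin paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alice stays at rest in flat spacetime while Bob periodically repeats a round trip.
Each transmits to the other over the Doppler-shifted Gaussian channel of Jarett
and Cover, with the same power, the same noise level, and the same finite set of
frequency bands. Jarett and Cover conjectured that under symmetric constraints
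the traveler always has the smaller capacity. Earlier work supports this by means
of a quasi-static capacity formula. We settle the question for the exact Shannon
capacity of band-limited signals. Alice's capacity exceeds Bob's for every trip
and every choice of bands if and only if the signal-to-noise ratio is at least
$\sigma_*\approx0.591$, the positive root of
$\ln(1+\sigma)=\frac54\,\sigma/(1+\sigma)$. More generally, we determine the
closure of the set of all pairs of spectral efficiencies that the twins can have.
As Alice's spectral efficiency $R$ tends to zero, Bob's can be of order $R^{2/3}$,
but no larger. The extremal examples use frequency combs. However, for every fixed
choice of bands, including a single band, the conjecture fails for some trip at
sufficiently low power.
\end{abstract}

\keywords{twin paradox, Doppler effect, channel capacity, band-limited signals, Toeplitz matrices}

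\maketitle

\section{Introduction}

A signal confined to a bandwidth $W$ has $2W$ degrees of freedom per second, and
the capacity of a Gaussian channel is found by distributing the available energy
among them in the best way~\cite{shannon,gallager}. If the terminals are in
relative motion, they disagree about energy, time and frequency, and the capacity
depends on the Doppler factor. If the motion is accelerated, this factor varies,
and the transmitter would like to save its energy for the moments of blueshift.
A band-limited signal cannot be concentrated at will in time. The capacity
therefore depends both on the values of the Doppler factor and on how well the
permitted frequencies resolve its variation.

Jarett and Cover~\cite{jc} studied communication between the two observers of the
twin paradox. They conjectured that, whenever the twins are subject to the same
transmission constraints, the traveler sends fewer bits per second, and so spends
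more energy per bit, than the twin who stays at home. They verified this for
circular and for radial motion at constant speed. Kova\v{c}evi\'c, Pinelis and
Kountouris~\cite{kpk} proved it for every closed trajectory traversed at constant
speed, provided the power is high enough for both twins to transmit throughout.
Recently, Li, Chen, Uysal and Skoglund~\cite{li} showed that on any round trip the
traveler receives stochastically larger Doppler factors than his twin, and deduced
that on long trips he receives more bits and fresher information. Secrecy in the
same setting was considered in~\cite{garcia}.

All of these works compute rates quasi-statically, by applying Shannon's formula
at each instant and averaging. This treats the channel as if it had no memory. The
signals that exploit it have an arbitrary power profile and are band-limited only
approximately. Here we keep the physical model, impose the frequency constraint on
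the codewords themselves, and compare the resulting Shannon capacities.

\textit{Results:}
We consider periodically repeated trips in flat spacetime, with arbitrary
trajectory and variable speed, and give both twins the same finite union of
frequency bands. The Jarett--Cover inequality holds for all such trips and bands
exactly when the signal-to-noise ratio (SNR) is at least $\sigma_*\approx0.591$,
or about $-2.3$~dB. This follows from a sharp bound on the traveler's spectral
efficiency in terms of his twin's (Theorems~\ref{thm:bound} and~\ref{thm:sharp}).
With suitable bands, his advantage at low power can be an arbitrarily large
factor. No choice of bands rescues the conjecture at all powers
(Theorem~\ref{thm:every}). The upper bounds rest on a comparison of the twins'
channels by means of convex functions $\Phi$ for which $\Phi(x)/x$ is concave.

\textit{Relevance and context:}
The results of~\cite{jc,kpk,li} suggest that the communication asymmetry between
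the twins is as unconditional as the asymmetry in their ages. Those results remain
valid for quasi-static rates. For the exact capacities, the asymmetry is
guaranteed above a universal SNR and can be reversed below it. Near the threshold,
the reversal is caused by differential aging itself: the trip has different
periods on the two clocks, so one set of frequencies can be in resonance with it
for one twin only. Water-filling over the eigenvalues of a matrix indexed by
aliased frequencies is a familiar technique for periodic systems (see,
e.g.,~\cite{chen}), and water-filling in the time--frequency plane is known to
arise from Szeg\H{o}-type asymptotics~\cite{hammerich}. Our contribution is the
comparison of the two links.

\section{The model and the problem}

The physical model is that of~\cite{jc,kpk}. We set $c=1$ and measure information
in nats. The average of a periodic function over its period is denoted by
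$\av{\cdot}$, and functions that agree almost everywhere are identified.

\subsection{Trips and their Doppler factors}

Alice rests at the spatial origin of Minkowski space. A \emph{trip} is a
nonconstant, $T_B$-periodic, Lipschitz function $\mathbf x(\tau)$, giving Bob's
position at his proper time $\tau$. The Lipschitz condition says that his speed
is bounded away from that of light. As in~\cite{kpk}, periodic repetition is what
allows arbitrarily long codewords.

Coordinate time along Bob's worldline satisfies
$\dot t=(1+|\dot{\mathbf x}|^2)^{1/2}$. One period lasts $T_A=\gamma T_B$ on
Alice's clock, where $\gamma\coloneqq\av{\dot t}>1$ is the aging factor. Put
$r\coloneqq|\mathbf x|$, $a\coloneqq\dot t-\dot r$ and $b\coloneqq\dot t+\dot r$.
Since $r$ is periodic and $|\dot r|\leqslant|\dot{\mathbf x}|$,
\begin{equation}
\label{eq:ab}
  \av{a}=\av{b}=\gamma,\qquad ab\geqslant1 .
\end{equation}
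In particular, $a$ and $b$ are bounded and bounded away from zero. Light reaching
Bob at $\tau$ leaves Alice at time $t-r$, and light leaving him at $\tau$ reaches
her at time $t+r$. The Doppler factors of Alice's and Bob's signals, each as a
function of the transmitter's time, are therefore
\begin{equation}
\label{eq:doppler}
  \alpha_A\big(t(\tau)-r(\tau)\big)=a(\tau),\qquad \alpha_B=1/b\leqslant a .
\end{equation}
Their periods are $T_A$ and $T_B$. A change of variables gives, for continuous $h$,
\begin{equation}
\label{eq:bias}
  \av{a\,h(a)}=\gamma\,\av{h(\alpha_A)} .
\end{equation}

Conversely, let $a>0$ be periodic and nonconstant, with $a$ and $1/a$ bounded and
\begin{equation}
\label{eq:closed}
  \av{a}=\av{1/a}.
\end{equation}
Then $\dot r=(1/a-a)/2$ and $\min r=0$ define a trip along a ray, on which Bob
meets Alice in every period. For this \emph{radial} trip, $\dot t-\dot r$ is the
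given function $a$, and $\alpha_B=a$.

\subsection{Communication model -- band-limited relativistic AWGN channel}

An \emph{allocation} of bandwidth $W$ is a set $\Omega=-\Omega\subset\mathbb R$
that is a finite union of nondegenerate bounded intervals, of total length $2W$.
The basic example is $[-W,W]$.

Consider either link, with Doppler factor $\alpha(t)$ of period $T$, where $t$ now
denotes the transmitter's time. A codeword spanning $n$ trips is a real signal $x$
on $[0,nT]$, of average power at most $P$, whose Fourier series on this interval
contains only frequencies from $\Omega$. The receiver observes the value
$\alpha(t)x(t)$ at the moment $t'$ when the light emitted at $t$ arrives, so that
$dt'=dt/\alpha(t)$. White Gaussian noise of one-sided spectral density $\eta$ is
added in the receiver's frame. Thus power is multiplied by $\alpha^2$, as
in~\cite{jc}, and the received energy is $\int\alpha(t)x(t)^2\,dt$. There is no
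path loss, and the trip is known to both parties.

The capacity $C$ is the supremum of the rates, per second of the transmitter's
time, achievable with error probability tending to zero as $n\to\infty$. The SNR
and the spectral efficiency are
\begin{equation}
  \sigma\coloneqq\frac{P}{\eta W},\qquad R\coloneqq\frac CW .
\end{equation}

We first recall water-filling. For a bounded random variable $X\geqslant0$, let
$\cR(X)$ be the supremum of $\E\ln(1+pX)$ over random variables $p\geqslant0$ with
$\E p\leqslant1$. Define
\begin{equation}
\label{eq:psi}
  \psi(x)\coloneqq\max_{p\geqslant0}\{\ln(1+px)-p\}.
\end{equation}
Then $\psi=0$ on $[0,1]$, while for $x>1$
\begin{equation}
\begin{gathered}
  \psi(x)=\ln x-1+\frac1x,\\
  \psi'(x)=\frac{x-1}{x^2},\qquad \psi''(x)=\frac{2-x}{x^3}.
\end{gathered}
\end{equation}
So $\psi$ is $C^1$, convex on $[0,2]$ and concave on $[2,\infty)$, and
$0\leqslant\psi'\leqslant1/4$. We have
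\begin{equation}
\label{eq:dual}
  \cR(X)=\inf_{w>0}\{w+\E\psi(X/w)\}.
\end{equation}
Indeed, $\ln(1+pX)\leqslant wp+\psi(X/w)$, with equality for $p=(1/w-1/X)_+$.
Unless $X=0$ almost surely, there is a $w$ for which this $p$ has mean one, that is,
\begin{equation}
\label{eq:level}
  w=\E(1-w/X)_+ ,
\end{equation}
and this $w$ attains the infimum. Replacing $w$ by $w+\delta$ in \eqref{eq:dual}
shows that $\cR(X)\leqslant\cR(Y)+\delta+\E|X-Y|/(4\delta)$ for all $\delta>0$.
Hence
\begin{equation}
\label{eq:cont}
  |\cR(X)-\cR(Y)|\leqslant\big(\E|X-Y|\big)^{1/2}.
\end{equation}

Let $\hat\alpha_k$ be the Fourier coefficients of $\alpha$. For $\theta\in[0,1)$, put
\begin{equation}
\begin{aligned}
  I_\theta&\coloneqq\{k\in\mathbb Z:(k+\theta)/T\in\Omega\},\\
  M_\theta&\coloneqq(\hat\alpha_{k-l})_{k,l\in I_\theta}.
\end{aligned}
\end{equation}
The matrix $M_\theta$ represents the form $\av{\alpha|e|^2}$ on the trigonometric
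polynomials $e$ with frequencies $k/T$, $k\in I_\theta$. Since
$\int_0^1|I_\theta|\,d\theta=2WT$, the formula
\begin{equation}
\label{eq:Lambda}
  \E h(\Lambda)=\frac1{2WT}\int_0^1\tr h(M_\theta)\,d\theta
\end{equation}
defines the distribution of a positive random variable $\Lambda=\Lambda[\alpha]$.
It takes finitely many values, because $I_\theta$ is piecewise constant in
$\theta$. Its distribution does not depend on the origin of time.

\begin{lemma}
\label{lem:capacity}
The spectral efficiency of the link is $R=\cR(\sigma\Lambda[\alpha])$.
\end{lemma}

\begin{proof}
The permitted frequencies are $(k+j/n)/T$ with $0\leqslant j<n$ and $k\in I_{j/n}$.
In the corresponding orthonormal basis of exponentials, the form
$\int_0^{nT}\alpha|x|^2dt$ has the block diagonal matrix $\bigoplus_jM_{j/n}$. As
$\Omega=-\Omega$, this is the complexification of the received energy on real
signals. The real signal space thus has an orthonormal basis that the channel maps
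to orthogonal waveforms, whose energies are the eigenvalues of these blocks.

Projecting the output on these waveforms loses no information and gives parallel
real Gaussian channels with noise variance $\eta/2$. Each value $\lambda$ of
$\Lambda$ is the power gain of $2WTn\,\mathbb P(\Lambda=\lambda)+O(1)$ of them.
The remaining $O(1)$ channels have bounded gains and carry $O(\ln n)$ nats. The
energy available per channel tends to $P/(2W)=\sigma\eta/2$. The coding theorem
for parallel Gaussian channels~\cite[Sec.~7.5]{gallager} now gives
$\frac12\cR(\sigma\Lambda)$ nats per channel, and there are $2W$ channels per second.
\end{proof}

The next lemma relates $\Lambda$ to $\alpha$ through the overlap function
\begin{equation}
  \rho(f)\coloneqq\frac{|\Omega\cap(\Omega+f)|}{2W}.
\end{equation}
Part (i) is a form of Berezin's inequality~\cite{berezin}. Second moments as in
(ii) are a standard route to Szeg\H{o}-type theorems~\cite{ls}.

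\begin{lemma}
\label{lem:coupling}
Let $Y$ be the value of $\alpha$ at a uniformly random instant of the period.

\textup{(i)} $Y$ and $\Lambda$ can be coupled so that $\E[Y\mid\Lambda]=\Lambda$.
Hence $\E\Lambda=\av\alpha$, and $\E h(\Lambda)\leqslant\av{h(\alpha)}$ for convex
$h$. The inequality is strict if $\alpha$ is nonconstant and $h$ is strictly
convex near some value of $\Lambda$.

\textup{(ii)} Under this coupling,
\begin{subequations}
\label{eq:var}
\begin{align}
  \E(\Lambda-\av\alpha)^2&=\sum_{k\neq0}|\hat\alpha_k|^2\rho(k/T),\\
  \E(Y-\Lambda)^2&=\sum_{k\neq0}|\hat\alpha_k|^2\big(1-\rho(k/T)\big).
\end{align}
\end{subequations}

\textup{(iii)} If $\alpha\leqslant\tilde\alpha$ have the same period, then
$\cR(\sigma\Lambda[\alpha])\leqslant\cR(\sigma\Lambda[\tilde\alpha])$.
\end{lemma}

\begin{proof}
Draw $\theta$ with density $|I_\theta|/(2WT)$. Draw $e$ uniformly from an
orthonormal eigenbasis of $M_\theta$, viewed as a set of trigonometric polynomials,
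and then draw $t$ with density $|e(t)|^2/T$. Put $\Lambda=\av{\alpha|e|^2}$ and
$Y=\alpha(t)$. The sum of $|e(t)|^2$ over the basis equals $|I_\theta|$, so $t$ is
uniform, and clearly $\E[Y\mid\theta,e]=\Lambda$. Since $e$ has finitely many zeros
in a period, the conditional law of $Y$ is nondegenerate when $\alpha$ is
nonconstant. Jensen's inequality gives (i).

Integrating $\tr M_\theta^2=\sum_{k,l\in I_\theta}|\hat\alpha_{k-l}|^2$ gives
$\E\Lambda^2=\sum_k|\hat\alpha_k|^2\rho(k/T)$. Together with Parseval's identity
and $\E(Y-\Lambda)^2=\E Y^2-\E\Lambda^2$, this proves (ii). Part (iii) follows from
the min-max principle for eigenvalues and \eqref{eq:dual}.
\end{proof}

\begin{remark}
Fourier series are only a convenient way to impose the band limit. Suppose instead
that codewords are functions on $\mathbb R$ with spectrum in $\Omega$, and that the
part emitted during $[0,nT]$ is observed. The gains are then the eigenvalues of
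$JBJ$, where $J$ is multiplication by the indicator of $[0,nT]$,
$B=\sqrt\alpha\,\mathsf P\sqrt\alpha$, and $\mathsf P$ is the projection on the
frequencies in $\Omega$. The kernel of $B$ at $(t,s)$ is $O(1/(1+|t-s|))$, so the
squared Hilbert--Schmidt norm of $JB(1-J)$ is $O(\ln n)$. For each $j\geqslant1$,
$\tr(JBJ)^j$ is therefore within $O(\ln n)$ of $\tr JB^jJ$, which equals
$2WTn\,\E\Lambda^j$ by the Floquet decomposition of $B$. The same distribution of
gains appears in the limit.
\end{remark}

\subsection{The Jarett--Cover conjecture}

From now on both twins have the same $P$, $\eta$ and $\Omega$. Write
$\Lambda_A=\Lambda[\alpha_A]$ and $\Lambda_B=\Lambda[\alpha_B]$, and let $R_A$ and
$R_B$ be the spectral efficiencies of Alice's and Bob's transmissions. For these
constraints the conjecture of~\cite[Sec.~VIII]{jc}, as formulated in~\cite{kpk},
reads
\begin{equation}
\label{eq:JC}
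  R_A>R_B .
\end{equation}
Equivalently, Alice needs less energy per bit than Bob.

The quasi-static rate used in~\cite{jc,kpk} is $W\cR(\sigma Y)$, with $Y$ as in
Lemma~\ref{lem:coupling}. By \eqref{eq:cont} and \eqref{eq:var}, it is the limit of
the capacity when $\Omega=[-W,W]$ and a trip of fixed shape is stretched so that
$WT\to\infty$. Periodicity alone does not make it exact. For example, if
$2WT\leqslant1$, then $\Lambda=\av\alpha$ is constant.

For quasi-static rates the comparison is governed by the two effects identified
in~\cite[Lemma~3]{li}. By \eqref{eq:doppler}, \eqref{eq:bias} and Chebyshev's
association inequality, every continuous nondecreasing $h$ satisfies
\begin{equation}
  \av{h(\alpha_B)}\leqslant\av{h(a)}\leqslant\av{h(\alpha_A)} ,
\end{equation}
so by \eqref{eq:dual} Bob's quasi-static rate never exceeds Alice's. This order is
not inherited by $\Lambda_A$ and $\Lambda_B$, because the two links average their
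Doppler factors in different ways. Moreover, $\psi$ is neither convex nor concave,
so averaging may either help or hurt a transmitter.

To state the answer, put
\begin{equation}
  \chi(x)\coloneqq\frac{\ln x}{1-1/x}=\sum_{j\geqslant0}\frac{(1-1/x)^j}{j+1},
  \qquad x>1 .
\end{equation}
This function increases from $1$ to $\infty$, and
\begin{equation}
\label{eq:values}
  \chi(3/2)<5/4<\chi(8/5),\qquad \chi(5/2)>3/2 .
\end{equation}
Define $m_*\in(3/2,8/5)$ by $\chi(m_*)=5/4$, and let
\begin{equation}
  \sigma_*\coloneqq m_*-1\approx0.591,\qquad R_*\coloneqq\ln m_*\approx0.464 .
\end{equation}
In the usual units, $R_*$ is about $0.67$ bit/s/Hz. Finally, let
\begin{subequations}
\begin{align}
  g(q,S)&\coloneqq q^2\ln\!\Big(1+\frac{1+q}{2q^3}\,S\Big),\\
  G(R)&\coloneqq\max_{0\leqslant q\leqslant1}g(q,e^R-1),
\end{align}
\end{subequations}
with $g(0,S)\coloneqq0$. Both functions are continuous, and the choice $q=1$ shows
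that $G(R)\geqslant R$. Writing $y=1+(1+q)S/(2q^3)$, we have for $q,S>0$
\begin{equation}
\label{eq:dg}
  \frac{\partial g}{\partial q}
  =2q\Big(1-\frac1y\Big)\Big(\chi(y)-1-\frac1{2(1+q)}\Big).
\end{equation}
At $q=1$ this is negative precisely when $S<\sigma_*$. Hence $G(R)>R$ for $0<R<R_*$.

\section{Upper bounds on the traveler's capacity: Arbitrary trips and allocations}

\begin{theorem}
\label{thm:bound}
For every trip, every allocation and every $\sigma>0$, the following hold.

\textup{(a)} $R_A\geqslant\ln(1+\gamma\sigma)$.

\textup{(b)} If $R_A\geqslant R_*$, and in particular if
$\gamma\sigma\geqslant\sigma_*$, then $R_A>R_B$.

\textup{(c)} $R_B\leqslant G(R_A)$.
\end{theorem}

We begin by normalizing both links by Alice's water level. Let $w$ solve
\eqref{eq:level} for the variable $\sigma\Lambda_A$, and put
\begin{equation}
  X_A\coloneqq\sigma\Lambda_A/w,\qquad X\coloneqq\sigma\Lambda[a]/w ,
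\end{equation}
where $a$ has period $T_B$. Since $w=\E(1-1/X_A)_+>0$, there is a unique $m>1$ with
$\psi(m)=\E\psi(X_A)$. By Lemma~\ref{lem:capacity}, \eqref{eq:doppler} and
Lemma~\ref{lem:coupling}(iii),
\begin{equation}
\label{eq:RARB}
  R_A=w+\psi(m),\qquad R_B\leqslant\cR(wX).
\end{equation}
Let
\begin{equation}
  \Psi(x)\coloneqq x\big(\psi(x)-\psi(m)\big).
\end{equation}
This function is convex, since it is $C^1$, is linear on $(0,1]$, and has second
derivative $1/x$ for $x>1$. Call $\Phi\colon(0,\infty)\to\mathbb R$
\emph{admissible} if $\Phi$ is convex, $\Phi(x)/x$ is concave, and
$\Phi\leqslant\Psi$. Admissible functions turn information about Alice's link into
information about Bob's.

\begin{lemma}
\label{lem:transfer}
If $\Phi$ is admissible, then $\E\Phi(X)\leqslant0$. The inequality is strict if
$a$ is nonconstant and $\Phi$ is strictly convex near some value of $X$.
\end{lemma}

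\begin{proof}
Put $\nu=\sigma/w$ and $\phi(x)=\Phi(x)/x$. Apply Lemma~\ref{lem:coupling}(i) to
$a$, then use \eqref{eq:bias}, and then apply Lemma~\ref{lem:coupling}(i) to
$\alpha_A$:
\begin{equation}
  \E\Phi(X)\leqslant\av{\Phi(\nu a)}=\nu\gamma\av{\phi(\nu\alpha_A)}
  \leqslant\nu\gamma\,\E\phi(X_A).
\end{equation}
The last term is nonpositive because $\phi\leqslant\psi-\psi(m)$. Under the extra
assumptions the first inequality is strict.
\end{proof}

We also need a way to bound $\psi$ by parabolas.

\begin{lemma}
\label{lem:parabola}
Let $\Pi\geqslant0$ be a quadratic polynomial that is tangent to $\psi$ at a point
$y\geqslant3/2$ and has its minimum at a point $y_0\geqslant0$. Then
$\Pi\geqslant\psi$ on $[0,\infty)$, and $\Pi'\geqslant\psi'$ on $[y,\infty)$.
\end{lemma}

\begin{proof}
Since $\Pi'(y)=\psi'(y)>0$, we have $y_0<y$ and
\begin{equation}
  \Pi''=\frac{\psi'(y)}{y-y_0}\geqslant\frac{y-1}{y^3}\geqslant\psi''(y).
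\end{equation}
The function $\psi''$ decreases on $(1,2]$ and is negative afterwards. So, for some
$z\in[1,y]$, the difference $\Pi-\psi$ is concave on $[1,z]$ and convex on
$[z,\infty)$. Tangency at $y$ gives $\Pi\geqslant\psi$ on $[z,\infty)$, as well as
the claim about derivatives. On $[0,1]$ we have $\Pi\geqslant0=\psi$. On $[1,z]$
the difference is concave and nonnegative at both ends.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Let $\omega\coloneqq1-1/m$ and $\ell(v)\coloneqq-\ln(1-v)-v$. The function $\ell$ is
increasing and convex on $[0,1)$, and $\psi(x)=\ell((1-1/x)_+)$. Jensen's
inequality gives $\ell(\omega)\geqslant\ell(w)$, so $w\leqslant\omega$. Hence
$R_A\leqslant\omega+\psi(m)=\ln m$. Taking $p=w$ in \eqref{eq:psi} gives a lower
bound, and so
\begin{equation}
\label{eq:chain}
  \ln(1+wm)\leqslant R_A\leqslant\ln m .
\end{equation}
Next, $\E[1/\Lambda_A]\leqslant\av{1/\alpha_A}=1/\gamma$ by
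Lemma~\ref{lem:coupling}(i) and \eqref{eq:bias}. Therefore
\begin{equation}
\label{eq:mean}
  \frac1m\leqslant1-w\leqslant\E\frac1{X_A}\leqslant\frac{w}{\gamma\sigma},
\end{equation}
and the last inequality is strict if $a$ is nonconstant. Thus
$\gamma\sigma\leqslant wm$, and (a) follows from \eqref{eq:chain}.

We shall show that $R_B<R_A$ if $m\geqslant m_*$, and that $R_B\leqslant G(R_A)$ if
$m<m_*$. By \eqref{eq:chain} and $G(R)\geqslant R$, this proves (b) and (c).

\smallskip
\emph{Case 1: $m\geqslant m_*$.}
Let $m_-=\min\{m,2\}$ and $m_+=\max\{m,2\}$, and let $L_\pm$ be the tangent line of
$\psi$ at $m_\pm$. Define
\begin{equation}
  \Phi(x)\coloneqq
  \begin{cases}
    x\,(L_-(x)-\psi(m)), & 0<x\leqslant m_-,\\
    x\,(\psi(x)-\psi(m)), & m_-\leqslant x\leqslant m,\\
    m\,(\psi(x)-\psi(m)), & m\leqslant x\leqslant m_+,\\
    m\,(L_+(x)-\psi(m)), & x\geqslant m_+ .
  \end{cases}
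\end{equation}
The second piece is present only if $m>2$, and the third only if $m<2$. The
function $\Phi$ is $C^1$ and convex on each piece, so it is convex. It is strictly
convex on $(0,m)$.

We check piece by piece that $\Phi(x)/x$ is concave. This is clear on the first two
pieces. On the third,
\begin{equation}
  \frac{x^3}{m}\Big(\frac{\Phi(x)}x\Big)''=\frac4x-3+2\big(\psi(x)-\psi(m)\big).
\end{equation}
The right-hand side is negative at $x=m>4/3$, and its derivative is
$2(x-3)/x^2<0$. On the fourth piece $\Phi$ is affine. Its constant term is
nonpositive, because $\Phi$ is convex and $\Phi(0+)=0$, so $\Phi(x)/x$ is concave
there too.

Next, $\Phi\leqslant\Psi$. On the first piece this follows from the convexity of
$\psi$ on $[0,2]$, and on the middle pieces it is immediate. On the last piece it
follows from the convexity of $\Psi$, since $\Psi(m_+)\geqslant\Phi(m_+)$ and
$\Psi'(m_+)\geqslant m_+\psi'(m_+)\geqslant\Phi'(m_+)$. Thus $\Phi$ is admissible.

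We claim that, for all $x>0$,
\begin{equation}
\label{eq:major}
  \psi(x)\leqslant\psi(m)+\Phi(x)/m .
\end{equation}
This is immediate on the middle pieces, and it follows from the concavity of $\psi$
on the last one. On the first piece it is equivalent to
\begin{equation}
  x\big(\psi(x)-L_-(x)\big)\leqslant(m-x)\big(\psi(m)-\psi(x)\big).
\end{equation}
For $m\geqslant2$ the left-hand side does not depend on $m$, and the right-hand side
increases with $m$. We may therefore assume that $m_*\leqslant m\leqslant2$. Then,
on the first piece, the right-hand side of \eqref{eq:major} is the parabola
\begin{equation}
  \Pi(x)=\psi(m)+\psi'(m)\,x(x-m)/m .
\end{equation}
It is tangent to $\psi$ at $m>3/2$, and its minimum value is
\begin{equation}
  \Pi(m/2)=\ln m-\frac54\Big(1-\frac1m\Big).
\end{equation}
This is nonnegative because $m\geqslant m_*$, which is where the threshold enters.
Lemma~\ref{lem:parabola} now proves \eqref{eq:major}.

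Suppose that $a$ is nonconstant. By \eqref{eq:mean}, $\E X=\gamma\sigma/w<m$, so $X$
takes a value in $(0,m)$. Lemma~\ref{lem:transfer} gives $\E\Phi(X)<0$. By
\eqref{eq:dual}, \eqref{eq:RARB} and \eqref{eq:major},
\begin{equation}
  R_B\leqslant w+\E\psi(X)<w+\psi(m)=R_A .
\end{equation}
If $a$ is constant, then $\Lambda_A=\gamma$, $m=\gamma\sigma/w$ and
$\Lambda_B\leqslant\gamma$. Also $\E\Lambda_B=\av{1/b}<\gamma$, since otherwise
$b=1/\gamma$, contrary to \eqref{eq:ab}. Hence $\E\psi(\sigma\Lambda_B/w)<\psi(m)$,
and again $R_B<R_A$.

\smallskip
\emph{Case 2: $m<m_*$.}
Put $S=e^{R_A}-1$. By \eqref{eq:chain}, $wm\leqslant S<\sigma_*$. Hence
$g(\cdot,S)$ attains its maximum at some $q\in(0,1)$, where the derivative
\eqref{eq:dg} vanishes. For the corresponding $y$ we have $5/4<\chi(y)<3/2$, so
\eqref{eq:values} and \eqref{eq:dg} give
\begin{equation}
\label{eq:y}
  \frac32<y<\frac52,\qquad \psi(y)=\frac{y\,\psi'(y)}{2(1+q)} .
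\end{equation}
Put
\begin{equation}
  y_0\coloneqq\frac{qy}{1+q},\qquad k\coloneqq\frac{\max\{y,2\}}{2y_0}>1,
\end{equation}
and let
\begin{equation}
  Q(z)\coloneqq
  \begin{cases}
    z^2-z, & z\leqslant k,\\
    (2k-1)z-k^2, & z\geqslant k .
  \end{cases}
\end{equation}
By \eqref{eq:y}, the parabola $q^2\psi(y)(x/y_0-1)^2$ is tangent to $\psi$ at $y$.
By Lemma~\ref{lem:parabola} it lies above $\psi$. By the same lemma and the
concavity of $\psi$ on $[2,\infty)$, this remains true if the parabola is continued
linearly beyond $\max\{y,2\}$. In other words,
\begin{equation}
\label{eq:major2}
  \psi(2y_0z)\leqslant q^2\psi(y)\big(1+4Q(z)\big),\qquad z>0 .
\end{equation}

We want to show that $\Phi(x)\coloneqq(m-1)Q(x/m)$ is admissible. For this we first
prove that
\begin{equation}
\label{eq:omega}
  \omega\leqslant\omega_0\coloneqq\frac3{2(k+2)} .
\end{equation}
If $k\leqslant2$, this holds because $m<8/5$, that is, $\omega<3/8$. Let $k>2$.
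With $k_0=y/(2y_0)=(1+q)/(2q)$, the definition of $y$ reads
\begin{equation}
  S=\frac{y-1}{k_0(2k_0-1)^2}.
\end{equation}
If $y\geqslant2$, then $k_0=k$, so $Sk(2k-1)^2=y-1\leqslant3/2$. If $y<2$, then
$k_0=yk/2$ and $yk-1\geqslant(2y-1)(2k-1)/3$. Using $(2y-1)^2\geqslant8(y-1)$, we
again obtain
\begin{equation}
  Sk(2k-1)^2\leqslant\frac{18(y-1)}{y(2y-1)^2}\leqslant\frac9{4y}\leqslant\frac32 .
\end{equation}
Since $k\geqslant(k+2)/2$ and $2k-1\geqslant3(k+2)/4$, it follows that
\begin{equation}
  \ell(\omega)=\psi(m)\leqslant R_A\leqslant S\leqslant\frac{16}{3(k+2)^3}.
\end{equation}
On the other hand,
\begin{equation}
  \ell(\omega_0)\geqslant\frac{\omega_0^2}2+\frac{\omega_0^3}3
  =\frac{9(k+3)}{8(k+2)^3}\geqslant\frac{45}{8(k+2)^3}.
\end{equation}
As $16/3<45/8$, this proves \eqref{eq:omega}.

Clearly $\Phi$ is convex and $\Phi(x)/x$ is concave. For $x\leqslant m$ we have
$\Phi(x)=x\psi'(m)(x-m)\leqslant\Psi(x)$, by the convexity of $\psi$ on $[0,2]$.
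For $x\geqslant m$, put $s=\min\{x/m,k\}$ and $v=2\omega(s-1)\geqslant0$. Then
\begin{equation}
  \Phi(x)=\omega(2s-1)x-(m-1)s^2 .
\end{equation}
The inequality $x\ln x-x\geqslant\xi x-e^\xi$, with $\xi=\ln m+v$, gives
\begin{equation}
  \Psi(x)\geqslant\omega(2s-1)x-me^v+1 .
\end{equation}
It thus suffices to show that $me^v\leqslant1+(m-1)s^2$, or equivalently that
$e^v\leqslant1+v+v^2/(4\omega)$. By \eqref{eq:omega}, $1-v/3\geqslant2\omega$, and so
\begin{equation}
  e^v-1-v\leqslant\frac{v^2}2\sum_{j\geqslant0}\Big(\frac v3\Big)^j
  \leqslant\frac{v^2}{4\omega}.
\end{equation}
Hence $\Phi$ is admissible, and Lemma~\ref{lem:transfer} shows that $Z\coloneqq X/m$
satisfies $\E Q(Z)\leqslant0$.

Finally, $wX\leqslant SZ$. Use \eqref{eq:RARB}, then \eqref{eq:dual} at the point
$S/(2y_0)=q^2(1-1/y)$, and then \eqref{eq:major2}:
\begin{equation}
\begin{aligned}
  R_B\leqslant\cR(SZ)&\leqslant q^2(1-1/y)+\E\psi(2y_0Z)\\
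  &\leqslant q^2\big(1-1/y+\psi(y)\big)\\
  &=q^2\ln y=G(R_A).
\end{aligned}
\end{equation}
This completes the proof.
\end{proof}

\section{Reversal of the Jarett--Cover inequality}

\subsection{Sharpness of the bounds}

\begin{theorem}
\label{thm:sharp}
Fix any $W>0$ and $T_A>0$.

\textup{(a)} As the trip, the allocation and $\sigma$ vary, the closure of the set
of pairs $(R_A,R_B)$ is
\begin{equation}
\label{eq:region}
  \big\{(R,R'):R\geqslant0,\ 0\leqslant R'\leqslant G(R)\big\}.
\end{equation}

\textup{(b)} If $\gamma>1$ is irrational and $0<\gamma\sigma<\sigma_*$, then
$R_B>R_A$ for some radial trip with aging factor $\gamma$ and some allocation.

\textup{(c)} For a given $\sigma>0$, the inequality \eqref{eq:JC} holds for all
trips and all allocations if and only if $\sigma\geqslant\sigma_*$.
\end{theorem}

The allocations will be combs tuned to the period of the trip on Bob's clock. They
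let Bob resolve his Doppler factor almost completely, while Alice can use almost
nothing but the mean of hers.

\begin{lemma}
\label{lem:comb}
Fix $W$, $\sigma$ and a trip with irrational $\gamma$. Let $Y_B$ be the value of
$\alpha_B$ at a uniformly random instant. Along some sequence of allocations of
bandwidth $W$,
\begin{equation}
  R_A\to\ln(1+\sigma\av{\alpha_A}),\qquad R_B\to\cR(\sigma Y_B).
\end{equation}
\end{lemma}

\begin{proof}
Given $n$, choose an integer $N$ so large that $\delta=W/(nN)$ is smaller than
$1/T_B$ and than all the numbers $|j/T_B-k/T_A|$ with integers $|j|<n$ and
$0<|k|\leqslant n$. These numbers are positive because $\gamma$ is irrational. Let
$\Omega_n$ consist of $N$ translates of the comb
\begin{equation}
  \bigcup_{j=0}^{n-1}\big[\,j/T_B,\ j/T_B+\delta\,\big]
\end{equation}
in the positive half-line, together with their mirror images, placed so that any
two of these $2N$ combs are more than $n/T_A$ apart. Its bandwidth is $W$. For
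$0<|k|\leqslant n$, its overlap function satisfies
\begin{equation}
  \rho(k/T_A)=0,\qquad \rho(k/T_B)\geqslant1-|k|/n .
\end{equation}
By \eqref{eq:var} and dominated convergence, both
$\E(\Lambda_A-\av{\alpha_A})^2$ and $\E(Y_B-\Lambda_B)^2$ tend to zero. Now apply
\eqref{eq:cont}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $V$ be a positive, nonconstant random variable with finitely many values. Set
\begin{equation}
\label{eq:realize}
  \gamma=\big(\E V\;\E[1/V]\big)^{1/2},\qquad \sigma=\E V/\gamma ,
\end{equation}
and let $a$ be a step function of period $T_A/\gamma$ distributed as $V/\sigma$.
Then $\av a=\av{1/a}=\gamma$, so by \eqref{eq:closed} it defines a radial trip with
$\alpha_B=a$. By \eqref{eq:bias}, $\sigma\av{\alpha_A}=\E V^2/\E V$. If $\gamma$ is
irrational, Lemma~\ref{lem:comb} shows that the point
\begin{equation}
\label{eq:point}
  \big(\ln(1+\E V^2/\E V),\ \cR(V)\big)
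\end{equation}
is a limit of pairs $(R_A,R_B)$. Raising the largest value of $V$ strictly
increases $\gamma$, so irrationality can be achieved by an arbitrarily small
perturbation. By \eqref{eq:cont}, the point \eqref{eq:point} therefore lies in the
closure for every $V\geqslant0$ with finitely many values and $\E V>0$.

For $S>0$ and $0<q\leqslant1$, let
\begin{equation}
  V_q\coloneqq
  \begin{cases}
    S/2 & \text{with probability } 1-q^2,\\
    S(1+q)/(2q) & \text{with probability } q^2 .
  \end{cases}
\end{equation}
Direct calculation gives
\begin{equation}
\label{eq:moments}
\begin{gathered}
  \E V_q=S(1+q)/2,\qquad \E V_q^2=S\,\E V_q,\\
  \E V_q\;\E[1/V_q]=1+q-q^2 .
\end{gathered}
\end{equation}
Spending all the power on the larger value shows that $\cR(V_q)\geqslant g(q,S)$.

(a) The set \eqref{eq:region} is closed, and it contains all pairs by
Theorem~\ref{thm:bound}. Given $R>0$, take $S=e^R-1$ and a maximizing $q$. Let $V$
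equal $V_q$ with probability $p\in(0,1]$, and $0$ otherwise. The first coordinate
of \eqref{eq:point} is $R$ for every $p$. The second is at least $G(R)$ at $p=1$.
By \eqref{eq:cont} it is continuous in $p$ and tends to zero with $p$. Hence all of
\eqref{eq:region} lies in the closure.

(b) By \eqref{eq:dg}, $\partial g/\partial q<0$ near the point $(1,\gamma\sigma)$.
We can thus choose $q<1$ so close to $1$ that, with $S=2\gamma\sigma/(1+q)$,
\begin{equation}
  g(q,S)>\ln(1+S),\qquad 1+q-q^2<\gamma^2 .
\end{equation}
Then $\E V_q=\gamma\sigma$, and the point \eqref{eq:point} for $V_q$ lies strictly
above the diagonal.

It remains to adjust the aging factor. Let $V$ equal $V_q$ with probability
$1-\varepsilon$, and a number $v\in(0,S/2]$ otherwise. For small $\varepsilon$, the
product $\E V\,\E[1/V]$ is less than $\gamma^2$ at $v=S/2$, and it tends to
infinity as $v\to0$. Choose $v$ so that it equals $\gamma^2$, and multiply $V$ by
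the factor $1+O(\varepsilon)$ that restores the mean $\gamma\sigma$. Now
\eqref{eq:realize} gives the prescribed $\gamma$ and $\sigma$. By \eqref{eq:cont},
the point \eqref{eq:point} is still above the diagonal if $\varepsilon$ is small.
Lemma~\ref{lem:comb} supplies the allocation.

(c) If $\sigma\geqslant\sigma_*$, apply Theorem~\ref{thm:bound}(b). Otherwise apply
part (b) with an irrational $\gamma\in(1,\sigma_*/\sigma)$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:bound}(b) and~\ref{thm:sharp}(a), with the continuity of $G$,
show that $G(R)=R$ for $R\geqslant R_*$. At the other end, put $z=y-1$, so that
$g=(S(1+q))^{2/3}(2z)^{-2/3}\ln(1+z)$. By \eqref{eq:y} the maximizing $q$ tends to
zero with $S$. Hence, as $R\to0$,
\begin{equation}
  \frac{G(R)}{R^{2/3}}\to\max_{z>0}\frac{\ln(1+z)}{(2z)^{2/3}}\approx0.44 .
\end{equation}
In particular, Alice's energy per bit can exceed Bob's by any factor. The extremal
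trips are simple. The variable $V_q$ describes a traveler who recedes at one
constant speed and returns at another, with aging factor
$(1+q-q^2)^{1/2}\leqslant\sqrt5/2$.
\end{remark}

\begin{remark}
The reversal occurs even on the textbook trip, straight out and back at a constant
speed $\beta$. Here $a=\gamma(1\pm\beta)$ for equal proper times. If $\gamma$ is
irrational and $\sigma\geqslant\gamma\beta$, the limits in Lemma~\ref{lem:comb} are
$\ln(1+\sigma\gamma(1+\beta^2))$ for Alice and $\ln(\sigma+\gamma)$ for Bob. The
latter is larger when $\sigma<\gamma/(2\gamma+1)$. One example is $\beta=1/5$,
$\sigma=1/4$. These values satisfy the assumptions under which the opposite
inequality is proved for quasi-static rates in~\cite{kpk}.
\end{remark}

\subsection{A prescribed allocation}

The combs above were adapted to the trip. We now fix the allocation, which may be
the single band $[-W,W]$, and adapt the trip instead.

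\begin{theorem}
\label{thm:every}
For every allocation there is a smooth radial trip, with arbitrarily small maximal
speed, such that $R_B>R_A$ for all sufficiently small $\sigma>0$.
\end{theorem}

\begin{proof}
If $\lambda$ is the largest value of $\Lambda$ and $p$ is its probability, then
$p\ln(1+\sigma\lambda/p)\leqslant\cR(\sigma\Lambda)\leqslant\sigma\lambda$. So
$R/\sigma\to\max\Lambda$ as $\sigma\to0$, and it suffices to find a trip with
$\max\Lambda_B>\max\Lambda_A$.

Let $f_0=\sup\Omega$, and consider a period $T$ with $1/T>f_0$ and $\rho(1/T)>0$.
Each $I_\theta$ then has at most one element or consists of two consecutive
integers, and the latter happens on a set of positive measure. Hence
\begin{equation}
\label{eq:top}
  \max\Lambda[\alpha]=\hat\alpha_0+|\hat\alpha_1| .
\end{equation}
Both conditions hold when $1/T$ is slightly less than $2f_0$. Fix such a period as
$T_B$. The conditions are open, so they also hold for $T_A=\gamma T_B$ when
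$\gamma$ is close to $1$.

Let $c_k=\min\{k,\,2,\,(20-k)/5\}$ for $0\leqslant k\leqslant20$, and put
\begin{equation}
  H(s)\coloneqq-\sum_{k=1}^{19}\frac{c_k}k\sin ks,\qquad s=\frac{2\pi\tau}{T_B}.
\end{equation}
For small $\varepsilon>0$, define
\begin{equation}
  a=\gamma\big(1+\varepsilon H'(s)\big),\qquad
  \gamma^2=\av{(1+\varepsilon H')^{-1}}.
\end{equation}
This satisfies \eqref{eq:closed}, and it gives a smooth radial trip whose maximal
speed tends to zero with $\varepsilon$. Since $\alpha_B=a$ and $c_1=1$,
\eqref{eq:top} yields $\max\Lambda_B=\gamma(1+\varepsilon/2)$.

Up to a constant, the signal reaching Bob at phase $s$ of his period leaves Alice
at phase $s+\varepsilon H(s)$ of hers. With the corresponding origin of time,
$\alpha_A$ is even, and its Fourier coefficients satisfy
\begin{equation}
\begin{aligned}
  \hat\alpha_0/\gamma&=\av{(1+\varepsilon H')^2}=1+\varepsilon^2\av{H'^2},\\
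  \hat\alpha_1/\gamma&=\av{(1+\varepsilon H')^2\cos(s+\varepsilon H)}\\
  &=\varepsilon\av{H'(1+\varepsilon H')\cos(s+\varepsilon H)}\\
  &=-\tfrac\varepsilon2+\varepsilon^2\av{H'^2\cos s-HH'\sin s}+O(\varepsilon^3).
\end{aligned}
\end{equation}
In the third line we dropped the derivative of $\sin(s+\varepsilon H)$, whose mean
is zero. By \eqref{eq:top} and an integration by parts,
\begin{equation}
  \max\Lambda_A-\max\Lambda_B=\gamma\varepsilon^2D+O(\varepsilon^3),
\end{equation}
where $D\coloneqq\av{H'^2(1-\cos s)-\frac12H^2\cos s}$. Substituting the series for
$H$ gives
\begin{equation}
  4D=\sum_{k=0}^{19}(c_{k+1}-c_k)^2-\sum_{k=1}^{18}\frac{c_kc_{k+1}}{k(k+1)} .
\end{equation}
The first sum equals $2+10/25=12/5$. The terms of the second sum are positive, and
those with $k\leqslant9$ add up to $1+4(1/2-1/10)=13/5$. Thus $D<0$, and
$\max\Lambda_B>\max\Lambda_A$ for small $\varepsilon$.
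\end{proof}

\section{Concluding remarks}

The proof of Theorem~\ref{thm:bound} never uses that the two allocations are the
same, only that their bandwidths are equal. Above the threshold, Alice is therefore
ahead even if Bob chooses the frequencies for each twin separately. Below it, any
advantage that Bob has comes from adapting his signal to the trip. If both twins
spread their power evenly over all degrees of freedom, then
$\E\Lambda_B\leqslant\gamma$, $\E[1/\Lambda_A]\leqslant1/\gamma$ and Jensen's
inequality give
\begin{equation}
  \E\ln(1+\sigma\Lambda_B)\leqslant\ln(1+\gamma\sigma)
  \leqslant\E\ln(1+\sigma\Lambda_A)
\end{equation}
at every SNR.

We have not determined the threshold for a prescribed allocation. For the single
band $[-W,W]$, Theorems~\ref{thm:bound} and~\ref{thm:every} show that the supremum
of the SNRs at which some trip violates \eqref{eq:JC} lies in $(0,\sigma_*]$. The
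violation in Theorem~\ref{thm:every} is small, and it uses motion on the time scale
of the signal itself, so this supremum may well be far below $\sigma_*$. Its value,
and the largest ratio $R_B/R_A$ possible with a single band, remain open.

\end{document}
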